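# The worst case of the two-scale exchange criterion: one logarithm lost per Markov step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov kernel $\{P_y\}$ on $\mathbb R^d$ whose components satisfy a log-Sobolev inequality with constant $\beta$, and for which $y\mapsto P_y$ is $L$-Lipschitz in the $p$-Wasserstein distance, $2\le p<\infty$. For $p=2$ this is the exchange criterion of Srinivasan (2025). We determine how much of a log-Sobolev inequality for the initial law survives $k$ steps. The worst-case Dirichlet eigenvalue of sets of mass $e^{-t}$, initially at least linear in $t$, becomes $(1+o(1))\frac{p}{4\beta}\log_k t$, where $\log_k$ is the $k$-fold iterated logarithm. The worst-case $\Phi$-Sobolev constant for $\Phi(u)=u^{1+\varepsilon}$ is asymptotic to $2\beta/(p\varepsilon\log_k(1/\varepsilon))$ as $\varepsilon\to0$. The positive bounds are dimension-free, and the matching examples are smooth kernels on $\mathbb R$ with strongly log-concave components. For stationary laws with $L<1$, the worst-case eigenvalue stays bounded in $t$, and its limit is asymptotic to $\frac p{2\beta}\log\frac1L$ as $L\to0$. We also give a reversible example, with state-dependent supports, whose stationary law has no log-Sobolev inequality.

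## 1 Introduction

Error bounds for Markov chain Monte Carlo (MCMC) often rely on a functional inequality for the law of an iterate. This law is rarely explicit, but it is a mixture: if the current state has law $\rho$, the next has law $\rho\mathbf P=\int P_y\,\mathrm d\rho(y)$. Two-scale criteria deduce an inequality for $\rho\mathbf P$ from inequalities for $\rho$ and the $P_y$, together with a bound on how fast $P_y$ varies with $y$.

Following Blower and Bolley (2006) and Otto and Reznikoff (2007), Srinivasan (2025) proposed three such bounds. A variance bound $\mathsf{Var}$ on the score propagates the Poincaré inequality, and a sub-Gaussian bound $\mathsf{MGF}$ propagates the log-Sobolev inequality. The most general of the three is the exchange criterion $\mathsf{Exc}$. Part 1 of Theorems 3.1 and 3.2 of that paper asserts that it propagates every $\Phi$-Sobolev inequality with $1/\Phi''$ concave.

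That assertion is correct for the Poincaré inequality, but our examples show that it fails for the log-Sobolev inequality. In this work we identify the sharp statement that replaces it.

### 1.1 Our contributions to two-scale criteria

Suppose that the initial law and all components satisfy log-Sobolev inequalities with fixed constants, and that $\mathsf{Exc}$ holds.

- **Q1** How much of the log-Sobolev inequality is left after $k$ steps?
- **Q2** How much is left at stationarity when the chain is contractive?

Two consequences of these hypotheses are known. The iterates satisfy a Poincaré inequality, and they satisfy Talagrand's $\mathsf T_2$ inequality (Djellout, Guillin and Wu, 2004; see also Pedrotti, 2026, Thm. 2.4). Results that give entropy inequalities use further information. Examples are divergence or Harnack bounds between components (Chen, Chewi and Niles-Weed, 2021; Monmarché and Wang, 2023; Lu, 2027), and $\mathsf W_\infty$ bounds (Caputo, Münch and Salez, 2024).

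On the negative side, Cattiaux and Guillin (2006) showed that $\mathsf T_2$ does not imply the log-Sobolev inequality. Chafaï and Malrieu (2010) gave two-component mixtures with bounded Poincaré constants and unbounded log-Sobolev constants. Neither result quantifies what a two-scale criterion preserves.

In Section 3 we answer **Q1**, including the leading constant. In the worst case, each step replaces the spectral profile by its logarithm. Several natural strengthenings of the hypotheses do not prevent this: strongly log-concave components, an arbitrarily small contraction factor, or a bound on any fixed moment of the score.

### 1.2 Understanding the stationary distribution

In Section 4 we turn to **Q2**. Only a constant survives uniformly over the class, and we find it to leading order for small contraction factors. The profile of a single stationary law can fall below any prescribed function tending to infinity, along a sequence of scales. Finally, a two-spin example shows that reversibility does not restore the log-Sobolev inequality.

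## 2 Background

**Notation.** Measures on $\mathbb R^d$ are absolutely continuous probability measures, and test functions are bounded and Lipschitz. We write $\|f\|_{r,\mu}$ for the $L^r(\mu)$ norm, and
$$\mathcal E_\mu(f)=\mathbb E_\mu\|\nabla f\|^2,\qquad \mathcal R_\mu(f)=\mathcal E_\mu(f)/\|f\|_{2,\mu}^2,\qquad \mathbf Pf(y)=\mathbb E_{P_y}f.$$
The standard Gaussian measure on $\mathbb R$ is $\mathcal G$, and its density is $\varphi$. The $k$-fold iterate of $\log$ is $\log_k$, and $a\sim b$ means $a/b\to1$. Constants $C_p$ depend only on $p$ and may change between lines.

### 2.1 Functional inequalities

A measure $\mu$ satisfies $\Phi\mathsf{SI}(\gamma)$ (Chafaï, 2004) if
$$\mathbb E_\mu\Phi(f)-\Phi(\mathbb E_\mu f)\le\frac\gamma2\,\mathbb E_\mu\big[\Phi''(f)\|\nabla f\|^2\big]$$
for all test functions with values in a compact subset of the domain of $\Phi$. The choice $\Phi(u)=u^2$ is the Poincaré inequality $\mathsf{PI}(\gamma)$. The choice $\Phi(u)=u\log u$ is the log-Sobolev inequality $\mathsf{LSI}(\gamma)$, equivalently $\mathsf{ent}_\mu[f^2]\le2\gamma\,\mathcal E_\mu(f)$. By approximation, these two inequalities can equally be tested on $C_c^\infty$.

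For $\varepsilon\in(0,1]$, let $\gamma_\varepsilon(\mu)$ be the best constant for $\Phi(u)=u^{1+\varepsilon}$ on $(0,\infty)$. Substituting $g=f^{(1+\varepsilon)/2}$ shows that it is the best constant in Beckner's inequality
$$\|g\|_{2,\mu}^2-\|g\|_{2/(1+\varepsilon),\mu}^2\le\frac{2\varepsilon\,\gamma_\varepsilon(\mu)}{1+\varepsilon}\,\mathcal E_\mu(g),\qquad g\ge0.\tag{1}$$

**Definition 2.1.** The *spectral profile* of $\mu$ is the nondecreasing function
$$\Lambda_\mu(t)=\inf\{\mathcal R_\mu(f):\ 0<\mu(f\neq0)\le e^{-t}\},\qquad t>0.$$

This is a standard scale for inequalities between $\mathsf{PI}$ and $\mathsf{LSI}$. Its growth encodes super-Poincaré and $F$-Sobolev inequalities (Wang, 2000; Barthe, Cattiaux and Roberto, 2006). In particular, $\mathsf{LSI}(\gamma)$ implies $\Lambda_\mu(t)\ge t/(2\gamma)$; see Proposition 5.1.

### 2.2 Wasserstein distances and gradient estimates

Throughout, $p\in[2,\infty)$ and $q=p/(p-1)$. We use two known results.

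**Proposition 2.1** (Kuwada, 2010, Thm. 2.2). *For a weakly continuous kernel on $\mathbb R^d$, the following are equivalent.*

1. *$\mathsf W_p(P_y,P_{y'})\le L\|y-y'\|$ for all $y,y'$.*
2. *For every test function $f$ and every $y$, the local Lipschitz constant of $\mathbf Pf$ at $y$ is at most $L\|\nabla f\|_{q,P_y}$.*

**Proposition 2.2.** *If $Q\propto e^{-V}$ on $\mathbb R$ with $V''\ge1/\beta$, then $\|f-\mathbb E_Qf\|_{q,Q}\le\frac\pi2\sqrt\beta\,\|f'\|_{q,Q}$.*

For Gaussian $Q$ this is the inequality of Pisier (1986), since $q\le2$. The general case follows from the contraction theorem of Caffarelli (2000).

## 3 The limits of two-scale criteria

### 3.1 Problem setup

Fix $\alpha,\beta,L>0$. The *exchange criterion of order $p$* is
$$\mathsf W_p(P_y,P_{y'})\le L\|y-y'\|\quad\text{for all }y,y'.\tag{$\mathsf{Exc}_p$}$$
Let $\mathcal K$ be the class of kernels, in all dimensions, that satisfy $\mathsf{Exc}_p$ and whose components satisfy $\mathsf{LSI}(\beta)$. Write $\rho_k=\rho_0\mathbf P^k$, and define
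$$\Lambda_k(t)=\inf\Lambda_{\rho_k}(t),\qquad\Gamma_k(\varepsilon)=\sup\gamma_\varepsilon(\rho_k).$$
Both extrema are over $\mathbf P\in\mathcal K$ and $\rho_0$ satisfying $\mathsf{LSI}(\alpha)$.

Our main examples come from a much smaller class.

**Definition 3.1.** A kernel on $\mathbb R$ is *regular* if its density $e^{-G(x,y)}$ is positive and smooth in $(x,y)$, and for all $y$,
$$\partial_x^2G(\cdot,y)\ge\frac1\beta,\qquad\|\partial_yG(\cdot,y)\|_{p,P_y}\le\frac L{2\sqrt\beta}.$$

### 3.2 Main results

#### 3.2.1 Some remarks

The criterion $\mathsf{Exc}$ of Srinivasan (2025) reads $\|\nabla\mathbf Pf\|^2\le L^2\,\mathbf P\|\nabla f\|^2$. By Proposition 2.1 it is $\mathsf{Exc}_2$. The criterion $\mathsf{Exc}_p$ becomes stronger as $p$ increases.

For a regular kernel, Hölder's inequality and Proposition 2.2 give
$$|(\mathbf Pf)'(y)|=\big|\mathbb E_{P_y}[\partial_yG\cdot(f-\mathbf Pf(y))]\big|\le L\|f'\|_{q,P_y}.$$
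With the Bakry–Émery criterion, this shows that regular kernels belong to $\mathcal K$. They also satisfy $\mathsf{Var}$, as their score has variance at most $L^2/\beta$.

For $\mathbf P\in\mathcal K$, the law of total variance gives $\mathsf{var}_{\rho\mathbf P}[f]\le\beta\,\mathcal E_{\rho\mathbf P}(f)+\mathsf{var}_\rho[\mathbf Pf]$. Iterating recovers the Poincaré statement of Srinivasan (2025):
$$\rho_k\text{ satisfies }\mathsf{PI}(\alpha_k),\qquad\alpha_k=\beta\sum_{i<k}L^{2i}+\alpha L^{2k}.\tag{2}$$

For general $\Phi$, the bound on the term $T_3'$ in that paper uses
$$\mathbb E\|\nabla\psi\|^2\le\mathbb E[\Phi''(\psi)\|\nabla\psi\|^2]\big/\Phi''(\mathbb E\psi).$$
The Cauchy–Schwarz argument gives this only with $(\mathbb E\|\nabla\psi\|)^2$ on the left, which corresponds to $p=\infty$. Parts 2 and 3 of its theorems, on $\mathsf{Var}$ and $\mathsf{MGF}$, do not use this step.

#### 3.2.2 Main theorems

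**Theorem 3.1.** *For all fixed $p\in[2,\infty)$, $\alpha,\beta,L>0$ and $k\ge1$,*
$$\Lambda_k(t)\sim\frac p{4\beta}\log_kt\qquad(t\to\infty).$$
*Moreover, there is a single regular kernel such that, with $\rho_0=\mathcal N(0,\alpha)$,*
$$\liminf_{t\to\infty}\frac{\Lambda_{\rho_k}(t)}{\log_kt}=\frac p{4\beta}\qquad\text{for every }k\ge1.$$

For this kernel, no $\rho_k$ with $k\ge1$ satisfies a log-Sobolev inequality. Neither does the joint law of two consecutive states, since the inequality passes to marginals.

**Theorem 3.2.** *For the same range of parameters,*
$$\Gamma_k(\varepsilon)\sim\frac{2\beta}{p\,\varepsilon\log_k(1/\varepsilon)}\qquad(\varepsilon\to0).$$
*The asymptotics of $\Lambda_k$ and $\Gamma_k$ are unchanged if one restricts to regular kernels and $\rho_0=\mathcal N(0,\alpha)$.*

On this restricted class, propagation of $\Phi$-Sobolev inequalities would give $\gamma_\varepsilon(\rho_k)\le\alpha_k$. The Poincaré inequality alone gives $\gamma_\varepsilon(\rho_k)\le\alpha_k/\varepsilon$. Thus the log-Sobolev hypotheses improve on the Poincaré bound by a factor of order exactly $\log_k(1/\varepsilon)$.

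### 3.3 Examples: Gaussians with removable walls

Dilating space by $\sqrt\beta$ leaves $L$ unchanged, so all constructions take $\beta=1$.

Fix a smooth convex $\psi$ with $\psi(v)=0$ for $v\le0$ and $\psi(v)=v-\frac12$ for $v\ge1$. Then $(v-\frac12)_+\le\psi(v)\le v_+$. With $\delta_\sigma=(1+\sigma)^{-1/2}$, define the *wall of slope $\lambda\ge0$* by
$$U_\lambda(x)=\int_0^\lambda\delta_\sigma\,\psi\Big(1+\frac{x-1}{\delta_\sigma}\Big)\,\mathrm d\sigma.$$
It is smooth, convex in $x$ and nondecreasing in $\lambda$. It satisfies
$$U_\lambda=0\text{ on }(-\infty,0],\qquad0\le U_\lambda'\le\lambda,\qquad U_\lambda'=\lambda\text{ on }[1,\infty).$$

Given positions $0\le r_1<r_2<\cdots\to\infty$ and slopes $\lambda_n(y)$, let $P_y$ have density $\varphi w_y$, where
$$w_y(x)=\frac1{Z(y)}\exp\Big(-\sum_nU_{\lambda_n(y)}(x-r_n)\Big).\tag{3}$$
The sum is locally finite, and $Z(y)\in[\frac12,1]$. Each $w_y$ is nonincreasing. Hence every mixture of these components has density $\varphi w$ with $w$ nonincreasing.

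The next lemma says that a wall can be lowered within a short range of $y$, *however steep it was initially*.

**Lemma 3.1.** *We have $U_\lambda(1)\ge\sqrt\lambda/4-1$. Moreover, there is $K=K(p)$ with the following property. Set*
$$\tau(r,\lambda')=\frac KL\exp\Big(-\frac{r^2}{2p}-\frac{\sqrt{\lambda'}}{8p}\Big).$$
*Prescribe arbitrary finite initial slopes and a locally finite family of disjoint closed intervals in $[0,\infty)$, called windows. In each window, one wall $n$ is to be lowered to some slope $\lambda'$, and that window has length $\tau(r_n,\lambda')$. Then there are smooth nonincreasing functions $\lambda_n(\cdot)$, changing only in their own windows and as prescribed, for which (3) is regular.*

The loss of a logarithm can be read from $\tau$. A Gaussian conditioned to exceed $R$ overshoots by about $1/R$. This is enough to remove a wall at $r\approx\sqrt{2p\log R}$. Beyond that wall, the mixture has mass roughly $e^{-R^2/2}$, but it decays only at rate $r$.

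## 4 Applications to MCMC

Let $L<1$. The components of $\mathbf P\in\mathcal K$ have all moments, so contraction in $\mathsf W_p$ gives a unique stationary law $\rho^\star$. The argument for (2) shows that it satisfies $\mathsf{PI}(\beta/(1-L^2))$.

### 4.1 What survives at stationarity

Define
$$\Lambda_\star(t)=\inf_{\mathbf P\in\mathcal K}\Lambda_{\rho^\star}(t),\qquad\ell_\star=\lim_{t\to\infty}\Lambda_\star(t),\qquad\Gamma_\star(\varepsilon)=\sup_{\mathbf P\in\mathcal K}\gamma_\varepsilon(\rho^\star).$$

**Theorem 4.1.** *Let $p\in[2,\infty)$, $\beta>0$ and $L\in(0,1)$.*

1. *We have $\frac p{2\beta}\log\frac1L\le\ell_\star<\infty$, and $\ell_\star\sim\frac p{2\beta}\log\frac1L$ as $L\to0$.*
2. *As $\varepsilon\to0$, $\Gamma_\star(\varepsilon)\sim1/(2\ell_\star\varepsilon)$.*
3. *For every function $F$ with $F(t)\to\infty$, there is a regular kernel with $\liminf_{t\to\infty}\Lambda_{\rho^\star}(t)/F(t)=0$.*

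The upper bound in part 1 uses a regular kernel that depends on $t$, whereas part 3 concerns one fixed kernel. All these stationary laws satisfy $\mathsf T_2$, so Lipschitz observables still have Gaussian concentration.

### 4.2 Reversible chains and Gibbs sampling

**Theorem 4.2.** *Let $p\in[2,\infty)$, $L\in(0,1)$ and $\beta=1$. There is a measure $\nu$ on $\mathbb R^2$ whose two families of conditional laws are $1$-strongly log-concave on half-lines and satisfy $\mathsf{Exc}_p$, and for which*
$$\liminf_{t\to\infty}\frac{\Lambda_\nu(t)}{\log t}\le p.$$
*The same bound holds for the stationary law of a reversible kernel in $\mathcal K$ on $\mathbb R^2$.*

Wasserstein conditions of Dobrushin type are known to give $\mathsf T_2$ (Marton, 2004). Theorem 4.2 shows that arbitrarily small $\mathsf W_p$ interdependence coefficients do not give a log-Sobolev inequality, even for two spins. Here the supports depend on the state, and we do not claim that the rate $\log t$ is the worst possible among reversible chains.

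## 5 Proofs

### 5.1 Auxiliary propositions

Define $s\in[1,2)$ by $\frac1s=\frac12+\frac1p$. The first proposition is the usual passage from a log-Sobolev inequality to a Nash-type inequality (cf. Bakry, Coulhon, Ledoux and Saloff-Coste, 1995).

**Proposition 5.1.** *Let $f\ge0$ be nonzero in $L^2(\mu)$, and put $D_\mu(f)=\log(\|f\|_{2,\mu}^2/\|f\|_{s,\mu}^2)$.*

1. *If $\mu(f\ne0)\le e^{-t}$, then $D_\mu(f)\ge2t/p$.*
2. *If $\mu$ satisfies $\mathsf{LSI}(\gamma)$, then $D_\mu(f)\le\frac{4\gamma}p\mathcal R_\mu(f)$.*

*Proof.* Part 1 is Hölder's inequality. For part 2, normalise $\|f\|_2=1$. Jensen's inequality under $f^2\mu$ gives $\log\mathbb E_\mu f^s\ge-\frac{2-s}2\mathsf{ent}_\mu[f^2]$. Since $(2-s)/s=2/p$, we get $D_\mu(f)\le\frac2p\mathsf{ent}_\mu[f^2]$. ∎

**Proposition 5.2.** *Let $\mathbf P\in\mathcal K$ and $\mu=\rho\mathbf P$. For a test function $f\ge0$, nonzero in $L^2(\mu)$, put $Tf=(\mathbf Pf^s)^{1/s}$ and $z=\frac{4\beta}p\mathcal R_\mu(f)$. Then $\mathrm{Lip}(Tf)\le L\,\mathrm{Lip}(f)$, and*
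$$D_\mu(f)\le z+D_\rho(Tf),\qquad\frac{4\beta}p\mathcal R_\rho(Tf)\le L^2ze^z.$$

*Proof.* The Lipschitz bound follows from Minkowski's inequality under an optimal coupling, since $s\le p$.

Note that $\frac1q=\frac{s-1}s+\frac12$. Almost everywhere on $\{Tf>0\}$, Proposition 2.1 and Hölder's inequality give
$$\|\nabla Tf(y)\|\le L\,Tf(y)^{1-s}\,\|f^{s-1}\nabla f\|_{q,P_y}\le L\|\nabla f\|_{2,P_y}.$$
On $\{Tf=0\}$ the gradient vanishes almost everywhere. Hence $\mathcal E_\rho(Tf)\le L^2\mathcal E_\mu(f)$.

Proposition 5.1 applied to $P_y$ gives
$$\mathbf Pf^2\,\log\frac{\mathbf Pf^2}{(Tf)^2}\le\frac{4\beta}p\,\mathbf P\|\nabla f\|^2.$$
Integrating against $\rho$ and using the log-sum inequality yields $\|f\|_{2,\mu}^2\le e^z\|Tf\|_{2,\rho}^2$. Since $\|Tf\|_{s,\rho}=\|f\|_{s,\mu}$, both claims follow. ∎

Comparisons of the next kind are known up to universal factors (Barthe, Cattiaux and Roberto, 2006). We need one that keeps the leading constant.

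**Proposition 5.3.** *If $\mu$ satisfies $\mathsf{PI}(C)$, then for all $t>0$ and $\varepsilon\in(0,1]$,*
$$\frac{1-e^{-\varepsilon t}}{\Lambda_\mu(t)}\le\frac{2\varepsilon\gamma_\varepsilon(\mu)}{1+\varepsilon}\le4\varepsilon(1+t)C+\frac{1+\varepsilon}{(1-e^{-t/2})^2\,\Lambda_\mu(t)}.$$

*Proof.* If $\mu(g\neq0)\le e^{-t}$, then $\|g\|_{2/(1+\varepsilon)}^2\le e^{-\varepsilon t}\|g\|_2^2$. With (1), this gives the lower bound.

For the upper bound, let $g\ge0$ with $\|g\|_2=1$. Put $a=\varepsilon/(1+\varepsilon)$ and $H(u)=(1-a)u^2+a-u^{2-2a}$. By Bernoulli's inequality, the left side of (1) is at most $(1+\varepsilon)\mathbb EH(g)$.

For $0\le u\le e^t$,
$$H(u)\le a(u^2\log u^2-u^2+1)\le2a(1+t)(u-1)^2.$$
The first step uses $u^{-2a}\ge1-a\log u^2$. The second is Taylor's formula at $1$, as the bracket has second derivative $4+4\log u$. Also,
$$\mathbb E(g-1)^2=2(1-\mathbb Eg)\le2\,\mathsf{var}[g]\le2C\,\mathcal E_\mu(g).$$

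For $u>e^t$, we have $H(u)\le u^2\le(1-e^{-t/2})^{-2}(u-e^{t/2})^2$. Since $\mu(g>e^{t/2})\le e^{-t}$, Definition 2.1 gives $\mathbb E(g-e^{t/2})_+^2\le\mathcal E_\mu(g)/\Lambda_\mu(t)$. Adding the two contributions completes the proof. ∎

**Proposition 5.4.** *Let $\mu$ have density $\varphi w$ on $\mathbb R$, with $w$ positive and nonincreasing. Suppose that $x\ge0$, that $N\ge1$ is an integer, that $w(x)\le M\,w(x+N)$, and that $\mu(x,\infty)\le e^{-t}$. Then*
$$\Lambda_\mu(t)\le M^{1/N}\big(\pi^2+(x+N)^2/4\big).$$

*Proof.* On some interval $[a,a+1]\subset[x,x+N]$, the function $w$ varies by a factor at most $M^{1/N}$. Let $g(v)=\sin(\pi(v-a))$ there and $g=0$ elsewhere, and take $f=g/\sqrt\varphi$. Integration by parts gives
$$\int f'^2\varphi=\int\Big(g'^2+\Big(\frac{v^2}4-\frac12\Big)g^2\Big)\mathrm dv\le\Big(\pi^2+\frac{(x+N)^2}4\Big)\int f^2\varphi.$$
Inserting the weight $w$ costs a factor at most $M^{1/N}$. ∎

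### 5.2 Proofs of the results in Section 3

#### 5.2.1 Proof of Lemma 3.1

Put $m=\sqrt{1+\lambda}$. At $x=1-\delta_\lambda$, the integrand defining $U_\lambda$ is at least $(\delta_\sigma/2-\delta_\lambda)_+$. If $m\ge2$, integrating over $0\le\sigma\le m^2/4-1$ gives
$$U_\lambda(1-\delta_\lambda)\ge m/4-1.\tag{4}$$
For $m<2$ this is trivial. The first claim follows by monotonicity in $x$.

Now vary only the slope $\lambda$ of a wall at position $r$ in (3). The score with respect to $\lambda$ is minus the centred version of $\partial_\lambda U_\lambda(x-r)$. With $x_\lambda=r+1-\delta_\lambda\ge r$, we have
$$0\le\partial_\lambda U_\lambda(x-r)\le(x-x_\lambda)_+.$$
For $v\ge0$, (4) bounds the density at $x_\lambda+v$ by $2e^{1-m/4}e^{-r^2/2}\varphi(v)$. The $L^p$ norm of the score is therefore at most
$$A(\lambda)=C_p\exp\Big(-\frac{r^2}{2p}-\frac{\sqrt{1+\lambda}}{4p}\Big).$$

Choose $K(p)$ so that $\int_{\lambda'}^\infty A\le L\,\tau(r,\lambda')/4$ for all $\lambda'\ge0$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. To lower the slope from $\lambda''$ to $\lambda'$ in the window $[u,u+\tau]$, define $\lambda(y)$ by
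$$\int_{\lambda(y)}^{\lambda''}A=\chi\Big(\frac{y-u}\tau\Big)\int_{\lambda'}^{\lambda''}A.$$
Then $A(\lambda(y))\,|\partial_y\lambda(y)|\le L/2$, which is the required score bound. Smoothness, positivity and strong log-concavity are clear from (3). ∎

#### 5.2.2 Proof of Theorem 3.1

**The bound for all kernels.** Let $f$ be admissible for $\Lambda_{\rho_k}(t)$. Replacing $f$ by $|f|$, we may assume $f\ge0$. Set
$$z_0=\frac{4\beta}p\mathcal R_{\rho_k}(f),\qquad z_{j+1}=L^2z_je^{z_j}.\tag{5}$$
Apply Proposition 5.2 to $f,Tf,\dots,T^{k-1}f$, and Proposition 5.1 at both ends. This gives
$$\frac{2t}p\le z_0+\dots+z_{k-1}+\frac\alpha\beta z_k.$$
The right side is a continuous increasing function of $z_0$, depending only on $k$, $L$ and $\alpha/\beta$. Since $\log z_{j+1}\sim z_j$, its $k$-fold logarithm is asymptotic to $z_0$ as $z_0\to\infty$. Hence
$$\Lambda_k(t)\ge(1-o(1))\frac p{4\beta}\log_kt.\tag{6}$$

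**The construction.** Take $\beta=1$ and $\rho_0=\mathcal N(0,\alpha)$. For $r_1$ sufficiently large in terms of $p,L,\alpha$, set
$$r_{n+1}=\frac{e^{r_n^2/(2p)}}{r_n},\qquad x_n=r_n+2,\qquad\tau_n=\tau(r_n,0)=\frac K{Lr_nr_{n+1}}.$$
We may assume $r_{n+1}\ge2r_n+10$ and $\tau_n\le1$. Wall $n$ has an initial slope $\Theta_n$, chosen below, and is lowered to $0$ in the window $[x_{n+1},x_{n+1}+\tau_n]$. By Lemma 3.1 the kernel is regular for any choice of the $\Theta_n$.

Write $S_k(x)=\rho_k(x,\infty)$, and let $\varphi W_k$ be the density of $\rho_k$ for $k\ge1$. Fix $x\in I_n:=[x_n,r_{n+1}]$. We always have $w_y(x)\le2$. In addition:

- If $y\ge x_{n+1}+\tau_n$, walls $1,\dots,n$ are gone, so $w_y(x)\ge1$.
- If $y\le x_{n+1}$, wall $n$ has slope $\Theta_n$, so $w_y(x)\le2e^{-\Theta_n}$.

Integrating against $\rho_{k-1}$ gives
$$S_{k-1}(x_{n+1}+\tau_n)\le W_k(x)\le2S_{k-1}(x_{n+1})+2e^{-\Theta_n},\qquad x\in I_n.\tag{7}$$

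Define $b_{0,n}=S_0(x_n+1)$ and $b_{k,n}=\mathcal G([x_n+1,x_n+2])\,b_{k-1,n+1}$. These positive numbers do not depend on the slopes. The lower bound in (7) gives $S_k(x_n+1)\ge b_{k,n}$ by induction on $k$. Choose $\Theta_n$ so that
$$e^{-\Theta_n}\le\min_{0\le j<n}b_{j,n+1}.$$

**The iterates have Gaussian shape on $I_n$.** We claim that for $1\le k\le n$,
$$\tfrac12S_{k-1}(x_{n+1})\le W_k\le4S_{k-1}(x_{n+1})\quad\text{on }I_n.\tag{8}$$
The upper bound follows from (7) and the choice of $\Theta_n$.

For the lower bound we use induction on $k$. Let $h$ be the density of $\rho_{k-1}$ at $x_{n+1}$, divided by $S_{k-1}(x_{n+1})$. If $k=1$, the Gaussian tail estimate gives $h\le Cr_{n+1}$ with $C=C(\alpha)$. If $k\ge2$, then (8) for $(k-1,n+1)$ shows that $W_{k-1}$ varies by a factor at most $8$ on $I_{n+1}$, so again
$$h\le\frac{8\varphi(x_{n+1})}{\mathcal G([x_{n+1},x_{n+1}+1])}\le Cr_{n+1}.$$
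In both cases $\tau_nh\le CK/(Lr_n)\le\frac12$ for large $r_1$. The density of $\rho_{k-1}$ is nonincreasing on $[0,\infty)$, so $S_{k-1}(x_{n+1}+\tau_n)\ge\frac12S_{k-1}(x_{n+1})$. With (7), this proves (8).

**Conclusion.** By (8) and monotonicity of $W_k$,
$$S_k(x_n)\le4\,\mathcal G(x_n,\infty)\,S_{k-1}(x_{n+1})\le S_{k-1}(x_{n+1}).$$
Iterating gives $S_k(x_n)\le S_0(x_{n+k})\le e^{-t_n}$, where $t_n=r_{n+k}^2/(2\alpha)$. The recursion for $r_n$ gives $\log_kt_n\sim r_n^2/p$ as $r_n\to\infty$.

Apply Proposition 5.4 with $x=x_n$, $N=\lceil\sqrt{r_n}\rceil$ and $M=8$. For $n\ge k$ and $r_n\to\infty$, we obtain
$$\Lambda_{\rho_k}(t_n)\le(1+o(1))\frac{r_n^2}4=(1+o(1))\frac p4\log_kt_n.$$
Fixing $r_1$ and letting $n\to\infty$ proves the second assertion, in view of (6).

For the first assertion, fix $n=k$ and vary $r_1$. Then $t_k$ is a continuous function of $r_1$ that tends to infinity, so it takes every large value. This matches (6) for all large $t$. ∎

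#### 5.2.3 Proof of Theorem 3.2

By (2), Proposition 5.3 applies with $C=\alpha_k$ throughout the class. Taking suprema, it holds with $\Gamma_k$ and $\Lambda_k$ in place of $\gamma_\varepsilon(\mu)$ and $\Lambda_\mu$.

In the lower bound take $t=\varepsilon^{-1}\log(1/\varepsilon)$. In the upper bound take $t=\varepsilon^{-1}(\log(1/\varepsilon))^{-2}$, so that $\varepsilon(1+t)=o(1/\log_k(1/\varepsilon))$. Both choices have $\log_kt\sim\log_k(1/\varepsilon)$. Theorem 3.1 then gives
$$2\varepsilon\,\Gamma_k(\varepsilon)\sim\frac{4\beta}{p\log_k(1/\varepsilon)}.$$
All the examples used are regular and start from $\mathcal N(0,\alpha)$, which proves the last assertion. ∎

### 5.3 Proofs of the results in Section 4

#### 5.3.1 Proof of Theorem 4.1

**The bound for all kernels.** Let $f\ge0$ be admissible for $\Lambda_{\rho^\star}(t)$. Define $z_j$ by (5), with $\rho^\star$ in place of $\rho_k$. Suppose $z_0\le z<\log(1/L^2)$. By induction, $z_j\le z(L^2e^z)^j$.

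The functions $T^jf$ are uniformly bounded, have a fixed positive $L^s(\rho^\star)$ norm, and have Lipschitz constants tending to $0$. Hence $D_{\rho^\star}(T^jf)\to0$. Propositions 5.1 and 5.2 give
$$\frac{2t}p\le\sum_{j\ge0}z_j\le\frac z{1-L^2e^z}.$$
This fails once $t$ exceeds a threshold independent of the kernel. Therefore $\ell_\star\ge\frac p{2\beta}\log\frac1L$.

**The construction.** Take $\beta=1$, and let $(t_n)$ be an arbitrary positive sequence. We lower each wall in stages, so that the chain can pass it without first reaching a more distant point.

Choose $r_1\ge3$ such that, for all $r\ge r_1$ and $\lambda\ge0$,
$$64\,r^4\,\tau(r,0)\le1,\qquad64\,\lambda^2\,\tau(r,\lambda)\le1.\tag{9}$$
It suffices that $C_pr^4e^{-r^2/(2p)}\le L$ for $r\ge r_1$. We can therefore take $r_1^2\sim2p\log(1/L)$ as $L\to0$. Put $N=\lceil\sqrt{r_1}\rceil$ and $r_{n+1}=r_n+N+3$.

For the wall at $r=r_n$, choose an integer $J=J_n\ge1$ and set
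$$\theta_j=r^{2^{J+1-j}}\ \ (0\le j<J),\qquad\theta_J=0,\qquad u_0=r+1,\qquad u_{j+1}=u_j+\frac5{\sqrt{\theta_j}}.$$
For $j<J$ we have $\theta_j\ge r^4$ and $\theta_{j+1}\le\sqrt{\theta_j}$. Also $u_J\le r+1+5/(r^2-1)\le r+2$.

The wall starts at slope $\Theta_n=\theta_0$. It is lowered from $\theta_j$ to $\theta_{j+1}$ in $[u_j,u_j+\tau_j]$, where $\tau_j=\tau(r,\theta_{j+1})$. By (9), $\tau_j\le1/(64\theta_j)$. The windows are therefore disjoint, and Lemma 3.1 gives a regular kernel. Choose the $J_n$ successively so large that
$$\Theta_n\ge\sum_{m<n}\Theta_m,\qquad\sqrt{\Theta_n}/4-1\ge t_n.$$

The stationary density is $\varphi W$, where $W=\int w_y\,\mathrm d\rho^\star(y)$. Write $S(x)=\rho^\star(x,\infty)$, and fix $n$.

**The mass beyond the wall is small.** For $x\ge u_0$ and $y\le u_0$, Lemma 3.1 gives $w_y(x)\le2e^{-t_n}$. By stationarity,
$$S(u_0)\le2\,\mathcal G(u_0,\infty)\big(e^{-t_n}+S(u_0)\big)\le\tfrac12\big(e^{-t_n}+S(u_0)\big).$$
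Hence $S(u_0)\le e^{-t_n}$.

**Each stage flattens the density.** We claim that for $0\le j\le J$,
$$W(x)\ge\tfrac14W(u_j)\,e^{-2\theta_j(x-u_j)},\qquad u_j\le x\le r_{n+1}.\tag{10}$$
For $j=0$ this holds for each $w_y$, because the walls active on this interval have total slope at most $2\theta_0$.

Assume (10) for some $j<J$. For $v\in[0,1]$ we have $\varphi(u_j+v)\ge\varphi(u_j)e^{-2\theta_jv}$. Therefore
$$S(u_j)\ge\frac{\varphi(u_j)W(u_j)}4\int_0^1e^{-4\theta_jv}\,\mathrm dv\ge\frac{\varphi(u_j)W(u_j)}{32\theta_j}.$$
The density is nonincreasing here and $\tau_j\le1/(64\theta_j)$, so the window $[u_j,u_j+\tau_j]$ has mass at most $S(u_j)/2$.

Put $S^+=S(u_j+\tau_j)$. Then $S^+\ge S(u_j)/2$, the window has mass at most $S^+$, and
$$W(u_j)\le\frac{64\theta_j}{\varphi(u_j)}S^+\le e^{3\sqrt{\theta_j}}S^+.\tag{11}$$
The last step uses $1/\varphi(u_j)\le e^{2r^2}\le e^{2\sqrt{\theta_j}}$, and $64\theta\le e^{\sqrt\theta}$ for $\theta\ge81$.

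Let $E=\exp(-U_{\theta_{j+1}}(u_{j+1}-r))$. Then $E\ge e^{-2\theta_{j+1}}\ge e^{-2\sqrt{\theta_j}}$. Split the integral defining $W(u_{j+1})$ into three ranges of $y$.

- For $y\le u_j$, wall $n$ has slope at least $\theta_j$. By (11), this range contributes at most $W(u_j)e^{-5\sqrt{\theta_j}}\le S^+E$.
- For $y$ in the window, the slope is at least $\theta_{j+1}$. This range contributes at most $2S^+E$.
- For $y>u_j+\tau_j$, earlier walls are gone and wall $n$ has slope at most $\theta_{j+1}$. Writing $W^+$ for the contribution of this range, we have $W^+(u_{j+1})\ge S^+E$.

Thus $W(u_{j+1})\le4W^+(u_{j+1})$. On $[u_{j+1},r_{n+1}]$ we also have
$$W(x)\ge W^+(x)\ge W^+(u_{j+1})\,e^{-\theta_{j+1}(x-u_{j+1})}.$$
This proves (10) for $j+1$.

**Conclusion.** Since $\theta_J=0$, (10) gives $W(u_J)\le4W(u_J+N)$. By Proposition 5.4,
$$\Lambda_{\rho^\star}(t_n)\le c_n:=4^{1/N}\big(\pi^2+r_{n+1}^2/4\big).$$
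The numbers $c_n$ do not depend on the sequence $(t_n)$.

As $t_1$ was arbitrary, $\ell_\star\le c_1<\infty$. As $L\to0$, we have $c_1\sim r_1^2/4\sim\frac p2\log\frac1L$. This proves part 1.

For part 2, take suprema over $\mathcal K$ in Proposition 5.3, with $C=\beta/(1-L^2)$. In the lower bound use $t=\varepsilon^{-2}$. In the upper bound let $\varepsilon\to0$ and then $t\to\infty$. This gives $2\varepsilon\Gamma_\star(\varepsilon)\to1/\ell_\star$.

For part 3, choose $t_n\ge n$ with $F(t_n)\ge nc_n$. ∎

#### 5.3.2 Proof of Theorem 4.2

**Moving a Gaussian cutoff.** Let $\mathsf N$ be the Gaussian distribution function. For $b\ge0$, let $\mathcal G_b$ be $\mathcal G$ conditioned on $(-\infty,b]$. Its $u$-quantile $x$ solves $\mathsf N(x)=u\mathsf N(b)$, so
$$\int_0^1|\partial_bx|^p\,\mathrm du=\frac{\varphi(b)^p}{\mathsf N(b)^{p+1}}\int_{-\infty}^b\mathsf N^p\varphi^{1-p}\le C_p\,\varphi(b).$$
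Here we used that $\mathsf N/\varphi$ is bounded on $(-\infty,0]$, and that $\varphi(b)/\varphi(x)\le e^{-(b-x)^2/2}$ on $[0,b]$. Thus $b\mapsto\mathcal G_b$ has $\mathsf W_p$ speed at most $K'e^{-b^2/(2p)}$, for some $K'=K'(p)$.

**The measure.** Choose $r_0\ge1$ with $K'e^{-r_0^2/(2p)}\le L^2$, and put $r_n=4^nr_0$. Let $g$ be the continuous piecewise linear function with

- $g=0$ on $(-\infty,r_0]$,
- slope $(K'/L)e^{-r_n^2/(2p)}$ on $[r_n,r_n+1]$ for each $n\ge1$,
- slope $L$ elsewhere.

Then $g$ is $L$-Lipschitz and $g(r_n)\sim Lr_n$. Let $b$ be the inverse of $g:[r_0,\infty)\to[0,\infty)$, extended by $b(y)=r_0$ for $y<0$. Define
$$V(y)=\frac{y^2}2+\exp\Big(\frac{y^2}{4pL^2}\Big),\qquad\mathrm d\nu\propto\varphi(x)\,e^{-V(y)}\,\mathbf 1\{y\ge g(x)\}\,\mathrm dx\,\mathrm dy.$$

**The conditionals.** The law of $X$ given $Y=y$ is $B_y=\mathcal G_{b(y)}$. By the choice of the slopes of $g$, its $\mathsf W_p$ speed is at most $L$.

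The law $A_x$ of $Y$ given $X=x$ is proportional to $e^{-V}$ on $[g(x),\infty)$. Let $S_V(a)=\int_a^\infty e^{-V}$. By log-concavity, $h=e^{-V}/S_V$ is nondecreasing. When the cutoff $a$ moves, a quantile $y\ge a$ moves at rate $h(a)/h(y)\le1$. Hence $\mathsf W_p(A_x,A_{x'})\le L|x-x'|$. Both families are $1$-strongly log-concave.

**The profile.** The marginal $\nu_X$ has density $\varphi w$, where $w\propto S_V\circ g$ is nonincreasing. For $a\ge0$, convexity gives $h(a)\le2(1+V'(a+1))$. So $h\le\exp((1+o(1))r_n^2/(4p))$ on $g([r_n,r_n+1])$, an interval of length $(K'/L)e^{-r_n^2/(2p)}$. It follows that $w(r_n)/w(r_n+1)\to1$.

Since $V''\ge1$, we have $S_V(a)\le\sqrt{\pi/2}\,e^{-V(a)}$ for $a\ge0$. Therefore $\nu_X(r_n,\infty)\le e^{-t_n}$ with $t_n=V(g(r_n))-O(1)$, and $\log t_n\sim r_n^2/(4p)$. Proposition 5.4 with $N=1$ gives
$$\Lambda_{\nu_X}(t_n)\le(1+o(1))\,p\log t_n.$$
Using test functions of $x$ alone, the same bound holds for $\nu$ and for $\nu_X\otimes\nu_Y$.

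**The reversible kernel.** Set $P_{(x,y)}=B_y\otimes A_x$. Its components are $1$-strongly log-concave, so they satisfy $\mathsf{LSI}(1)$. The product coupling and Minkowski's inequality in $L^{p/2}$ give $\mathsf{Exc}_p$. Finally,
$$\nu_X(\mathrm dx)\,\nu_Y(\mathrm dy)\,B_y(\mathrm dx')\,A_x(\mathrm dy')=\nu(\mathrm dx,\mathrm dy')\,\nu(\mathrm dx',\mathrm dy).$$
This is symmetric under $(x,y)\leftrightarrow(x',y')$, so the kernel is reversible with respect to $\nu_X\otimes\nu_Y$. ∎

## References

- D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44, 1995.
- F. Barthe, P. Cattiaux and C. Roberto. Interpolated inequalities between exponential and Gaussian, Orlicz hypercontractivity and isoperimetry. *Rev. Mat. Iberoam.* 22, 2006.
- G. Blower and F. Bolley. Concentration of measure on product spaces with applications to Markov processes. *Studia Math.* 175, 2006.
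- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- P. Caputo, F. Münch and J. Salez. Entropy and curvature: beyond the Peres–Tetali conjecture. arXiv:2401.17148, 2024.
- P. Cattiaux and A. Guillin. On quadratic transportation cost inequalities. *J. Math. Pures Appl.* 86, 2006.
- D. Chafaï. Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.* 44, 2004.
- D. Chafaï and F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 46, 2010.
- H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.* 281, 2021.
- H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32, 2004.
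- K. Kuwada. Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258, 2010.
- Y. Lu. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142, 2027.
- K. Marton. Measure concentration for Euclidean distance in the case of dependent random variables. *Ann. Probab.* 32, 2004.
- P. Monmarché and S. Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858, 2023.
- F. Otto and M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.* 243, 2007.
- F. Pedrotti. Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- V. Srinivasan. Two-scale criteria for Poincaré and log-Sobolev inequalities with applications to Markov chain Monte Carlo. arXiv:2509.15410, 2025.
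- F.-Y. Wang. Functional inequalities for empty essential spectrum. *J. Funct. Anal.* 170, 2000.
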